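# Q(λ) with Off-Policy Corrections: A Direct Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harutyunyan, Bellemare, Stepleton and Munos showed that the online algorithm Q$^\pi$(λ) converges almost surely when $\lambda\varepsilon<(1-\gamma)/\gamma$, where $\varepsilon$ is the distance between the target and behavior policies. We give a short, complete proof that follows the algorithm one transition at a time. It uses no return operator, no comparison with an offline algorithm, no separate stability argument and no stochastic approximation theorem. The only probabilistic result quoted is the convergence of $L^2$-bounded martingales. A few more lines give the companion theorem for control.

## 1 Introduction

An off-policy learner estimates the value of a target policy $\pi$ from trajectories of a behavior policy $\mu$. Multi-step methods usually compensate for the mismatch by reweighting or cutting their eligibility traces. The main theorem of Harutyunyan et al. [6] says that neither is needed if $\pi$ and $\mu$ are close enough, relative to the trace parameter $\lambda$ and the discount factor $\gamma$.

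Their proof shows that an expected return operator is a contraction. The passage from this operator to the algorithm is sketched, following Bertsekas and Tsitsiklis [3], and most of the work lies there. One must compute the mean update of an offline algorithm, bound its variance, and control its distance from the online algorithm. One then applies an asynchronous stochastic approximation theorem, whose proof establishes first boundedness and then convergence. We know of no simpler existing route to the full statement.

We replace this route with two observations. First, the trace of a state-action pair decays geometrically except when that pair is visited. This alone makes each coordinate of the *online* error a running average, up to a martingale difference and a nearly telescoping term. Second, dividing the error by its running maximum preserves this form and makes the error bounded. A single comparison of upper limits then gives stability and convergence together.

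After fixing notation, we recall the algorithm and state the two theorems of [6]. We prove them, first for policy evaluation and then for control, and end by comparing the argument with earlier ones.

## 2 Preliminaries

Let $(\mathcal X,\mathcal A,\gamma,P,r)$ be a Markov decision process with finitely many states and actions, $0<\gamma<1$ and $|r|\le R_{\max}$. Let $\lambda\in[0,1]$. Transitions may also lead to a terminal state outside $\mathcal X$, at which every Q-function is zero. We write $i=(x,a)$ for a pair in $\mathcal X\times\mathcal A$, $\|\cdot\|$ for the supremum norm, and $\mathbb E_\pi Q(x,\cdot)=\sum_a\pi(a|x)Q(x,a)$. With $x'\sim P(\cdot|i)$, the Bellman equations read

$$Q^\pi(i)=r(i)+\gamma\,\mathbb E\big[\mathbb E_\pi Q^\pi(x',\cdot)\big],\qquad Q^*(i)=r(i)+\gamma\,\mathbb E\big[\max_aQ^*(x',a)\big].\tag{1}$$

A martingale bounded in $L^2$ converges almost surely [14, §12.1]. We use this in the following standard form.

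**(M)** *Let $(\mathcal H_n)$ be a filtration. Let $c_n$ be $\mathcal H_n$-measurable with $\sum_nc_n^2<\infty$ a.s. Let $X_n$ be $\mathcal H_{n+1}$-measurable with $\mathbb E[X_n^2\mid\mathcal H_n]\le K$ for a constant $K$. Then $\sum_nc_n(X_n-\mathbb E[X_n\mid\mathcal H_n])$ converges a.s.*

Indeed, replacing $c_n$ by $c_n\mathbb I\{c_0^2+\dots+c_n^2\le m\}$ turns the partial sums into a martingale with second moments at most $Km$. On almost every path, the replacement changes nothing once the integer $m$ is large enough.

## 3 Algorithm

**Algorithm 1** (from [6]). Given $Q_0$, for $k=0,1,\dots$:

1. Draw a trajectory $x_0,a_0,\dots,x_{T_k}$ using $\mu_k$. Set $Q\gets Q_k$ and $e\gets0$.
2. For $t=0,\dots,T_k-1$, compute $\delta\gets r(x_t,a_t)+\gamma\mathbb E_{\pi_k}Q(x_{t+1},\cdot)-Q(x_t,a_t)$, and then for every pair $i$ set
$$e(i)\gets\gamma\lambda e(i)+\mathbb I\{i=(x_t,a_t)\},\qquad Q(i)\gets Q(i)+\alpha_k(i)\,e(i)\,\delta.$$
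3. Set $Q_{k+1}\gets Q$.

Let $\mathcal F_k$ be the history before trajectory $k$. The policies $\mu_k,\pi_k$ and the stepsizes $\alpha_k(i)\ge0$ are $\mathcal F_k$-measurable. A trajectory ends on reaching the terminal state. We also allow it to be cut at any state $x_t$, by a decision made before $a_t$ is drawn.

Let $N_k(i)$ count the times $t<T_k$ at which trajectory $k$ visits $i$. The conditions of [6, §5.3] are that, for constants $D>0$ and $K<\infty$, almost surely and for all $k$ and $i$:

- **(C1)** $\mathbb E[N_k(i)\mid\mathcal F_k]\ge D$;
- **(C2)** $\mathbb E[T_k^2\mid\mathcal F_k]\le K$;
- **(C3)** $\sum_k\alpha_k(i)=\infty$ and $\sum_k\alpha_k(i)^2<\infty$.

**Theorem 1** ([6, Theorem 1]). *Run Algorithm 1 with $\mu_k=\mu$ and $\pi_k=\pi$, and put $\varepsilon=\max_x\|\pi(\cdot|x)-\mu(\cdot|x)\|_1$. If (C1)–(C3) hold and $\lambda\varepsilon<\frac{1-\gamma}{\gamma}$, then $Q_k\to Q^\pi$ almost surely.*

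**Theorem 2** ([6, Theorem 2]). *Run Algorithm 1 with each $\pi_k$ greedy for $Q_k$. If (C1)–(C3) hold and $\lambda<\frac{1-\gamma}{2\gamma}$, then $Q_k\to Q^*$ almost surely.*

**Discussion.** The stepsizes may be random, and those of different pairs need not be comparable. Neither the trajectory lengths nor the iterates are assumed bounded.

Condition (C2) is printed in [6] as $\mathbb E_{\mu_k}T_k^2<\infty$. We read it uniformly in $k$, as the variance bound in that paper requires. For a fixed $\mu$ and trajectories run to termination, which is the setting of their Theorem 1, uniformity is automatic. The law of $T_k$ is then determined by the starting pair, and there are finitely many pairs.

## 4 Analysis

Number the transitions consecutively across trajectories, $n=0,1,\dots$. Transition $n$ leads from a pair $i_n$ to a state $x'_n$. Let $q_n$ be the table $Q$ just before this transition is processed, and let $\delta_n$ be its TD-error. Let $z_n(i)=\alpha_k(i)e(i)$ be the coefficient of $\delta_n$ in the update of $Q(i)$. Put $\lambda_n=\lambda$ if the trajectory continues from $x'_n$, and $\lambda_n=0$ if it ends there. Then

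$$q_{n+1}=q_n+\delta_nz_n,\qquad z_{n+1}(i)=\gamma\lambda_nz_n(i)\quad\text{for }i\ne i_{n+1}.\tag{2}$$

We reveal trajectories one step at a time, and let $\mathcal G_n$ be the history up to and including the choice of $i_n$. It determines $q_n$ and $z_n$.

### 4.1 Traces and averages

The first lemma says that the coefficients $z_n(i)$ are themselves valid stepsizes. In particular, there are infinitely many transitions.

**Lemma 1.** *Under (C1)–(C3), almost surely $\sum_nz_n(i)=\infty$ and $\sum_nz_n(i)^2<\infty$ for every $i$.*

*Proof.* At transition $n$ we have $\mathbb I\{i=i_n\}\le e(i)\le1/(1-\gamma)$. Hence

$$\sum_nz_n(i)\ge\sum_k\alpha_k(i)N_k(i),\qquad\sum_nz_n(i)^2\le\frac1{(1-\gamma)^2}\sum_k\alpha_k(i)^2\,T_k.$$

Since $N_k(i)\le T_k$, (M) shows that replacing $N_k(i)$ and $T_k$ by their means given $\mathcal F_k$ alters each right-hand side by a convergent series. These means are at least $D$ and at most $\sqrt K$, respectively. Now apply (C3). ∎

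The second lemma is deterministic.

**Lemma 2.** *Suppose that real sequences satisfy*
$$v_{n+1}=\theta_n\big[(1-\beta_n)v_n+\beta_nh_n+\xi_n\big],$$
*where $\theta_n\in[0,1]$, $0\le\beta_n\to0$, $\sum_n\beta_n=\infty$, and $\sum_n\xi_n$ converges. Then $\limsup|v_n|\le\limsup|h_n|$.*

*Proof.* Fix $c>\limsup|h_n|$. Put $s_n=\sum_{m\ge n}\xi_m$, which tends to zero, and $u_n=\max\{v_n+s_n-c,\,0\}$. For large $n$ we have $\beta_n\le1$, $s_{n+1}\le c$ and $h_n+s_n\le c$. If $u_{n+1}>0$ for such an $n$, then $v_{n+1}>0$, so omitting $\theta_n$ can only increase $v_{n+1}$. Therefore

$$u_{n+1}\le(1-\beta_n)(v_n+s_n-c)+\beta_n(h_n+s_n-c)\le(1-\beta_n)u_n.$$

The bound $u_{n+1}\le(1-\beta_n)u_n$ also holds if $u_{n+1}=0$. Thus $u_n\to0$, and $\limsup v_n\le c$. The same argument applies to $-v_n$. ∎

### 4.2 Policy evaluation: Q$^\pi$(λ)

*Proof of Theorem 1.* The hypothesis on $\lambda\varepsilon$ says exactly that $\eta:=\gamma(1+\lambda\varepsilon)<1$. Let $\Delta_n=q_n-Q^\pi$.

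**Step 1: split the TD-error.** We have

$$\delta_n=w_n+b_n+\gamma\lambda_n\Delta_n(i_{n+1})-\Delta_n(i_n),\tag{3}$$

where

$$\begin{aligned}
w_n&=\big[r(i_n)+\gamma\mathbb E_\pi Q^\pi(x'_n,\cdot)-Q^\pi(i_n)\big]+\gamma\lambda_n\big[\mathbb E_\mu\Delta_n(x'_n,\cdot)-\Delta_n(i_{n+1})\big],\\
b_n&=\gamma\big[\mathbb E_\pi\Delta_n(x'_n,\cdot)-\lambda_n\mathbb E_\mu\Delta_n(x'_n,\cdot)\big].
\end{aligned}$$

Both terms of $w_n$ have mean zero given $\mathcal G_n$. For the first, this is (1). For the second, either $\lambda_n=0$, or $i_{n+1}=(x'_n,a)$ with $a$ freshly drawn from $\mu(\cdot|x'_n)$. Writing $\pi-\lambda_n\mu=(1-\lambda_n)\pi+\lambda_n(\pi-\mu)$ gives

$$|b_n|\le(\eta-\gamma\lambda_n)\|\Delta_n\|\le\eta(1-\gamma\lambda_n)\|\Delta_n\|.\tag{4}$$

**Step 2: use the decay of the trace.** Fix a pair $i$, and define the linear functional

$$\psi_n(Q)=z_n(i)\,[Q(i)-Q(i_n)].$$

The key identity is

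$$\psi_{n+1}(Q)=\gamma\lambda_nz_n(i)\,[Q(i)-Q(i_{n+1})].\tag{5}$$

If $i_{n+1}\ne i$, this is (2). If $i_{n+1}=i$, both sides vanish. With $\beta_n=(1-\gamma\lambda_n)z_n(i)$, equations (3) and (5) turn the update $\Delta_{n+1}(i)=\Delta_n(i)+z_n(i)\delta_n$ into

$$\Delta_{n+1}(i)=(1-\beta_n)\Delta_n(i)+z_n(i)(b_n+w_n)+\psi_n(\Delta_n)-\psi_{n+1}(\Delta_n).\tag{6}$$

**Step 3: divide by the running maximum.** Let $M_n=\max\{1,\|\Delta_0\|,\dots,\|\Delta_n\|\}$ and $y_n=\Delta_n/M_n$, so that $\|y_n\|\le1$. Then (6) becomes

$$y_{n+1}(i)=\frac{M_n}{M_{n+1}}\big[(1-\beta_n)y_n(i)+\beta_nh_n+\xi_n\big],\qquad h_n=\frac{b_n}{(1-\gamma\lambda_n)M_n},\tag{7}$$

where $|h_n|\le\eta\|y_n\|$ by (4), and

$$\xi_n=z_n(i)\frac{w_n}{M_n}+\big[\psi_n(y_n)-\psi_{n+1}(y_{n+1})\big]+\psi_{n+1}(y_{n+1}-y_n).$$

With $C=R_{\max}+2\|Q^\pi\|+2$, we have $|w_n|\le CM_n$ and $|\delta_n|\le CM_n$. By Lemma 1, $\sum_n\|z_n\|^2<\infty$ almost surely. It follows that each of the three terms of $\xi_n$ has an almost surely convergent sum:

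- The first is covered by (M), with $c_n=z_n(i)$ and $X_n=w_n/M_n$.
- The second telescopes, and $|\psi_n(y_n)|\le2\|z_n\|\to0$.
- For the third, note that $M_n(y_{n+1}-y_n)=\delta_nz_n-(M_{n+1}-M_n)y_{n+1}$ and $0\le M_{n+1}-M_n\le\|\delta_nz_n\|$. Thus $\|y_{n+1}-y_n\|\le2C\|z_n\|$, and by (5) the term is at most $4C\|z_n\|^2$ in absolute value.

**Step 4: compare upper limits.** Since $(1-\gamma)z_n(i)\le\beta_n\le z_n(i)$, Lemma 1 gives $\beta_n\to0$ and $\sum_n\beta_n=\infty$. So, almost surely, Lemma 2 applies to (7) for each of the finitely many pairs $i$. The number $L=\limsup\|y_n\|\le1$ therefore satisfies $L\le\eta L$, and $y_n\to0$.

Whenever $M_{n+1}>M_n$ we have $\|y_{n+1}\|=1$, so this happens only finitely often. Hence $M_n$ is eventually constant, and $\Delta_n=M_ny_n\to0$. Finally, $Q_k=q_{T_0+\dots+T_{k-1}}\to Q^\pi$. ∎

*Remark.* Steps 1–4 use only that $z_n$ is nonnegative, is $\mathcal G_n$-measurable, and satisfies (2) and the conclusion of Lemma 1. The size of the jump in the trace at a visited pair plays no other role. The proof therefore applies unchanged to replacing traces, where a visit resets $e(i)$ to 1.

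### 4.3 Control: Q$^*$(λ)

*Proof of Theorem 2.* Now take $\eta=\gamma(1+2\lambda)<1$, $\Delta_n=q_n-Q^*$ and $C=R_{\max}+2\|Q^*\|+2$. Let $k=k(n)$ be the trajectory containing transition $n$, so that $k\to\infty$ as $n\to\infty$. Equation (3) holds with

$$\begin{aligned}
w_n&=\big[r(i_n)+\gamma\max_aQ^*(x'_n,a)-Q^*(i_n)\big]+\gamma\lambda_n\big[\mathbb E_{\mu_k}\Delta_n(x'_n,\cdot)-\Delta_n(i_{n+1})\big],\\
b_n&=\gamma\big[\mathbb E_{\pi_k}q_n(x'_n,\cdot)-\max_aQ^*(x'_n,a)-\lambda_n\mathbb E_{\mu_k}\Delta_n(x'_n,\cdot)\big],
\end{aligned}$$

and $\mathbb E[w_n\mid\mathcal G_n]=0$ as before. Because $\pi_k$ is greedy for $Q_k$, the value $\mathbb E_{\pi_k}q_n(x,\cdot)$ is within $2\|q_n-Q_k\|$ of $\max_aq_n(x,a)$. Also $\gamma(1+\lambda_n)\le\eta-\gamma\lambda_n$. In place of (4) we thus get

$$|b_n|\le\eta(1-\gamma\lambda_n)\|\Delta_n\|+2\|q_n-Q_k\|.$$

Summing the updates made so far in trajectory $k$ gives $\|q_n-Q_k\|\le CM_nT_k\|\alpha_k\|/(1-\gamma)$. By (M), the series $\sum_k\alpha_k(i)(T_k-\mathbb E[T_k\mid\mathcal F_k])$ converges, so its terms tend to zero. Since $\mathbb E[T_k\mid\mathcal F_k]\le\sqrt K$, it follows that $T_k\|\alpha_k\|\to0$ almost surely.

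Hence $|h_n|\le\eta\|y_n\|+o(1)$ in (7). This still yields $L\le\eta L$, and Steps 2–4 are otherwise unchanged. ∎

## 5 Related Work

The algorithm and both theorems are due to Harutyunyan et al. [6]. Our contribution is the proof. We compare it here with earlier arguments and identify the ingredients it borrows.

### 5.1 Eligibility traces

Comparing online TD(λ) with an offline version goes back to Jaakkola, Jordan and Singh [7] and to [3, Proposition 5.2]. This is the route of [6], and also of Yang et al. [15]. The analysis of Retrace(λ) by Munos et al. [9] likewise builds on [3]. Table 1 shows what becomes of each stage.

| Stage of the proof in [6] and [3] | In the present proof |
|---|---|
| Return operator, its resolvent form and its contraction | The scalar bound (4) |
| Mean and variance of the offline every-visit update | Identity (5) and Lemma 1 |
| Online versus offline iterates | No offline iterates; one term bounded by $4C\lVert z_n\rVert^2$ |
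| Boundedness of the iterates, within [3, Proposition 4.5] | A consequence of $y_n\to0$ |
| Auxiliary noise processes and induction over shrinking boxes, within the same proposition | Lemma 2 and $L\le\eta L$ |

**Table 1.** The two proofs of Theorem 1, including the results that the earlier one cites.

The decomposition of $\pi-\lambda\mu$ behind (4) is taken from the proof of [6, Lemma 1]. The regrouping (3) is a pathwise form of a calculation made in expectation there and in [9, Lemma 1].

Step 2 is related to the summation by parts that links the forward and backward views of TD(λ) [11]. Splitting an error into a martingale, a telescoping sum and a second-order remainder is familiar from the Poisson equation method [2], on which Tsitsiklis and Van Roy [13] base their analysis of TD(λ). Here the correction $\psi_n$ is explicit, and no stationary distribution or mixing estimate is needed. We have not seen (5) and (6) used in this way before.

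### 5.2 Stochastic approximation

Rescaling the iterates to prove stability is an idea of Tsitsiklis [12] and of [7]. Karandikar and Rao [8] measure the noise against the running maximum, and prove boundedness and then convergence. Steps 3 and 4 are a variant of these ideas. The rescaling appears only as the factor $\theta_n$ in Lemma 2, so one pass suffices. Arguing pathwise from the tails of a convergent noise series is also standard; see [1, Lemma 2] for a recent version that assumes bounded iterates.

Other direct treatments address different statements. Regehr and Ayoub [10] give an elementary proof for one-step Q-learning. Chen et al. [5] and Chandak [4] obtain finite-time bounds for contractive iterations with a scalar stepsize and martingale noise. These results do not cover the pair-dependent stepsizes and within-trajectory updates of Algorithm 1.

## 6 Conclusion

The convergence of Q(λ) with off-policy corrections follows from a one-step identity for the trace, a deterministic averaging lemma and martingale convergence. The tradeoff between $\lambda$ and $\varepsilon$ enters only through the constant $\eta=\gamma(1+\lambda\varepsilon)$ in (4). The argument recovers both thresholds of [6] exactly. It gives no convergence rate, and it does not address the $\varepsilon$-dependent threshold for control conjectured there.
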